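\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{\textbf{A Spectral Gap Criterion for Tracking with a Slowly Moving Sensor under Unknown Disturbances}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary sensor cannot track a target driven by arbitrary unknown inputs if it sees the target through an unstable invariant zero. We ask whether slow motion can succeed when this happens at every position. We consider a time-invariant linear target, a compact convex workspace, and a smooth sensor model with the fewest channels that allow unknown input filtering. The answer is obtained under a rank condition, which is generic for polynomial sensor models when the target is controllable and the workspace semialgebraic. Order the zeros by decreasing modulus and keep those above the first gap in modulus that stays open throughout the workspace. If their product has modulus below one somewhere, the state and input error covariances can be kept bounded at every positive speed. If it has modulus above one everywhere, the state error diverges along all sufficiently slow trajectories. In the first case, if every position has an unstable zero, the least peak error at speed $\nu\to0$ is $e^{\Theta(1/\nu)}$. For polynomial models, open-loop plans then tolerate uniformly distributed position errors only up to size $e^{-\Theta(1/\nu)}$. We also determine the slow-speed limit of the optimal growth rate of the log-determinant cost.
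\end{abstract}

\section{Introduction}

In Active Information Acquisition (AIA), the trajectory of a sensing robot is planned to reduce the error covariance of a filter \cite{LeNy,Atanasov}. Long-horizon results for this problem and for sensor scheduling start from a plan whose covariance stays bounded \cite{Zhao}. For Kalman filtering with freely scheduled sensors, such a plan exists exactly when the system is detectable from all the sensors together \cite{Jawaid}.

Wakulicz, Kong and Sukkarieh \cite{WKS} extended AIA to targets driven by arbitrary unknown inputs, using the filter of \cite{GDM}. Their guarantees are expressed through the peak error of the optimal trajectory. They do not examine whether any trajectory keeps this peak bounded as the horizon grows. The question is sharpest when the sensor has as many channels as there are unknown inputs. The poles of a parked sensor's filter then include the invariant zeros at its position \cite{Abooshahab}, and every position may have an unstable zero. Can a robot that moves only a little between samples still track the target?

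The theory of slowly varying systems does not settle this. It gives stability when the frozen systems are stable \cite{Desoer}, or when their leading eigenvalue is stable on average \cite{Solo}. It gives instability when unstable eigenvalues stay separated from the others \cite{Skoog,Coppel}. Leonov \cite{Leonov} stabilizes systems by long rests at different gains, but lets the gain jump. For free switching among finitely many matrices, the best growth rate is the lower spectral radius, which is not computable in general \cite{TB}.

The closest result we know is due to Bochi and Morris \cite[Theorem 3]{BM}. For a compact set of invertible matrices, they show that arbitrarily small perturbations of the set can bring its lower spectral radius down to the $\ell$-th root of that of its $\ell$-th exterior power, and no further. Here $\ell$ is the first index of domination. We use their device of inserting a direction-exchanging product between two copies of a long product, an idea that goes back to Ma\~n\'e and to \cite{BV}. Their theorem allows arbitrary perturbations and any order of multiplication. A robot has one fixed family of matrices, possibly with a single parameter, and must traverse it slowly.

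We show that the exchange can still be made, in $O(1/\nu)$ steps at speed $\nu$, under a rank condition at finitely many positions. For time-invariant targets and convex workspaces this has three consequences. Firstly, apart from a borderline case, the frozen zeros decide whether a slow robot can track the target, and we find the order of the logarithm of the peak error when every position has an unstable zero. Secondly, the zeros give the slow-speed limit of the optimal growth rate of the state cost of \cite{WKS}. Finally, for polynomial sensor models, we find the exponential order of the positioning accuracy that open-loop plans need when motion is essential.

\section{Preliminaries and Problem Formulation}

\subsection{Unknown input filtering with a square sensor}

The target and the sensor obey
\begin{equation}
y_{k+1}=Ay_k+Gd_k+w_k,\qquad z_k=C(x_k)y_k+v_k,
\end{equation}
where $y_k\in\R^{n_y}$, the input $d_k\in\R^{n_d}$ is arbitrary, and $\operatorname{rank}G=n_d<n_y$. The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R(x_k))$ are independent, with $Q\succ0$ and $R(x)\succ0$. The position $x_k$ lies in a compact convex set $\X\subset\R^{n_x}$ with nonempty interior. On a neighbourhood of $\X$, $C$ is twice continuously differentiable and $R$ is continuous.

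The unbiased filter of \cite{GDM} requires $C(x)G$ to have full column rank. Throughout, the sensor is \emph{square}: $z_k\in\R^{n_d}$ and $C(x)G$ is invertible on $\X$. The filter then reduces to
\begin{equation*}
\hat d_{k-1}=(C(x_k)G)^{-1}\big(z_k-C(x_k)A\hat y_{k-1}\big),\qquad
\hat y_k=A\hat y_{k-1}+G\hat d_{k-1}.
\end{equation*}
Let $\Sigma_k$ and $\Sigma^d_k$ be the covariances of $\tilde y_k=y_k-\hat y_k$ and $\tilde d_k=d_k-\hat d_k$. The initial error has mean zero and is independent of the noises. Since $G\tilde d_k=\tilde y_{k+1}-A\tilde y_k-w_k$, boundedness of $\Sigma_k$ implies that of $\Sigma_k^d$.

Put $n=n_y-n_d$. Choose coordinates with $G=[0\ \ I]^\T$, partition $A$, $Q$, $\tilde y_k$ and $C=[C_1\ \ C_2]$ accordingly, and define
\begin{equation}
K(x)=C_2(x)^{-1}C_1(x),\qquad Z(x)=A_{11}-A_{12}K(x)\in\R^{n\times n}.
\end{equation}
By a Schur complement, the eigenvalues of $Z(x)$ are the invariant zeros of $(A,G,C(x))$. For $k\ge1$ we have $C(x_k)\tilde y_k=-v_k$, that is, $\tilde y_k^2=-K(x_k)\tilde y_k^1-C_2(x_k)^{-1}v_k$. The covariance $P_k$ of $\tilde y_k^1$ therefore satisfies
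\begin{equation}\label{lyap}
P_{k+1}=Z(x_k)P_kZ(x_k)^\T+W(x_k),\qquad W=Q_{11}+A_{12}C_2^{-1}RC_2^{-\T}A_{12}^\T .
\end{equation}
Moreover $P_k\succeq Q_{11}\succ0$, and $v_k$ is independent of $\tilde y_k^1$. Hence, uniformly in $k\ge1$ and in the trajectory,
\begin{equation}\label{equiv}
\log\|\Sigma_k\|=\log\|P_k\|+O(1),\qquad \log\det\Sigma_k=\log\det P_k+O(1).
\end{equation}

\subsection{Problem Formulation}

Fix $x_0$ and $\Sigma_0$. A trajectory is \emph{admissible at speed $\nu$} if $x_{k+1}=x_k+u_k\in\X$ with $\|u_k\|\le\nu$. Unlike in \cite{WKS}, the controls range over a ball and not over a prescribed finite set. We study the least peak error and the optimal cost over admissible trajectories,
\begin{equation}
\beta^*(\nu)=\inf\,\sup_{k\ge1}\|\Sigma_k\|,\qquad J_N(\nu)=\min\,\log\det\Sigma_N .
\end{equation}
Order the zeros so that $|\lambda_1(x)|\ge\dots\ge|\lambda_n(x)|$. Put $L_0=0$ and $L_j(x)=\log|\lambda_1(x)\cdots\lambda_j(x)|$, allowing the value $-\infty$.

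\begin{definition}
Gap $j\in\{1,\dots,n-1\}$ is \emph{open} if $|\lambda_j(x)|>|\lambda_{j+1}(x)|$ for all $x\in\X$. Otherwise it \emph{closes}. The set $\D$ consists of $0$, $n$ and the open gaps, and $\ell$ is its least positive element. We put
\begin{equation*}
\Lambda=\min_{x\in\X}|\lambda_1(x)\cdots\lambda_\ell(x)|^{1/\ell},\qquad \Lambda_0=\min_{x\in\X}|\lambda_1(x)| .
\end{equation*}
\end{definition}

Thus $\Lambda\le\Lambda_0$, and $\Lambda_0>1$ means that every position has an unstable zero. The next definition is a Lie algebra rank condition. It expresses that small movements couple the modes in a subspace.

\begin{definition}\label{steer}
Let the zeros at $p$ be simple and nonzero, and put
\begin{equation*}
X_{k,i}=Z(p)^{-k-1}\,\partial_iZ(p)\,Z(p)^k,\qquad k\in\mathbf Z,\quad 1\le i\le n_x .
\end{equation*}
An invariant subspace $V\subset\R^n$ of $Z(p)$, with spectral projection $\Pi_V$, is \emph{steerable at $p$} if the Lie algebra generated by the maps $\Pi_VX_{k,i}|_V$ contains the algebra $\mathfrak{sl}(V)$ of traceless maps.
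\end{definition}

For each $i$, any $n^2$ consecutive values of $k$ give the same span of the $X_{k,i}$. This is the Cayley--Hamilton theorem for the invertible map $X\mapsto Z(p)^{-1}XZ(p)$. Steerability is therefore a finite test.

\section{Tracking performance of a slowly moving sensor}

The constructions below use one assumption. All proofs are in the Appendix.

\begin{assumption}\label{A}
For each gap $j$ that closes, there is an interior point $p$ of $\X$ at which the zeros are simple and nonzero, $|\lambda_j(p)|=|\lambda_{j+1}(p)|$, and two subspaces are steerable: $\R^n$, and the invariant subspace belonging to the zeros of modulus $|\lambda_j(p)|$.
\end{assumption}

\subsection{Verifying the rank condition}\label{s:rank}

For a scalar unknown input, each directional derivative of $Z$ has rank at most one. The assumption can then be verified from the motion of the zeros.

\begin{lemma}\label{test}
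In Definition \ref{steer}, suppose that the derivative of $Z$ at $p$ in some direction has rank one. Let $\lambda_a'$ be the derivatives in that direction of the zeros $\lambda_a$ belonging to $V$, and put $h_k=\sum_a\lambda_a'\lambda_a^{k-1}$ for $k\in\mathbf Z$. If all $\lambda_a'\ne0$, $h_0\ne0$ and $\gcd\{k:h_k\ne0\}=1$, then the Lie algebra consists of all linear maps of $V$. In particular, $V$ is steerable.
\end{lemma}

For any number of unknown inputs, the assumption is generic.

\begin{lemma}\label{generic}
Let $(A,G)$ be controllable, $\X$ semialgebraic and $q\ge1$. Among square sensor models $C$ that are polynomials of degree at most $q$, Assumption \ref{A} fails only on a nowhere dense set of measure zero.
\end{lemma}

\subsection{Bounds on the peak error}\label{s:peak}

A \emph{path} of length $T$ is a sequence $\pi=(x_1,\dots,x_T)$ in $\X$ with steps of size at most $\nu$. We write $Z_\pi=Z(x_T)\cdots Z(x_1)$. A \emph{loop} is a path with $x_1=x_T=x_0$, so loops can be concatenated. For a matrix $g$, let $\wedge^jg$ be its $j$-th exterior power and let $\omega_j(g)=\|\wedge^jg\|$ be the product of its $j$ largest singular values, with $\omega_0=1$. The letters $c,c'$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ do not depend on $\nu$, on time or on the trajectory.

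An open gap forces volumes to grow at the frozen rate. This is classical in substance \cite{Coppel}.

\begin{lemma}\label{open}
Let $\mathcal Y\subset\X$ be compact, and suppose that $j=n$ or that $|\lambda_j|>|\lambda_{j+1}|$ on $\mathcal Y$. For each $\epsilon>0$ there is $c$ such that, for small $\nu$, every path in $\mathcal Y$ satisfies
\begin{equation*}
\log\omega_j(Z_\pi)\ge\sum_{k=1}^T\big(L_j(x_k)-\epsilon\big)-c .
\end{equation*}
\end{lemma}

The main step is the opposite statement for a gap that closes. It is uniform in the directions to be exchanged.

\begin{lemma}\label{mix}
Let Assumption \ref{A} hold and let gap $j$ close. There is $c$ such that, for small $\nu$ and all $\xi,\eta\in\wedge^j\R^n$, some loop of length at most $c/\nu$ satisfies $\eta^\T(\wedge^jZ_\pi)\xi=0$.
\end{lemma}

Repeated use of these loops leaves only the constraints indexed by $\D$.

\begin{lemma}\label{fold}
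Let Assumption \ref{A} hold. Let $\mu$ be a finitely supported probability measure on $\X$, and let $b$ be an affine function with $b(j)>\int L_j\,d\mu$ for all $j\in\D$. For small $\nu$ there is a loop of length $T=\Theta(1/\nu)$ with $\log\omega_j(Z_\pi)\le Tb(j)$ for all $j=0,\dots,n$.
\end{lemma}

\begin{theorem}\label{peak}
For a square sensor, the following hold.
\begin{enumerate}
\item If $\Lambda<1$ and Assumption \ref{A} holds, then at every speed $\nu>0$ some periodic admissible trajectory keeps $\Sigma_k$ and $\Sigma_k^d$ bounded. As $\nu\to0$, it can be chosen with period $O(1/\nu)$ and $\sup_k\|\Sigma_k\|\le e^{O(1/\nu)}$.
\item If $\Lambda>\Lambda'>1$, then for small $\nu$ every admissible trajectory has $\|\Sigma_k\|\ge c(\Lambda')^{2k}$ for all $k\ge1$.
\item If $\Lambda_0>1$, then for small $\nu$ every admissible trajectory has $\|\Sigma_k\|\ge e^{c/\nu}$ for all $k\ge c'/\nu$.
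\end{enumerate}
In particular, under Assumption \ref{A}, $\Lambda<1<\Lambda_0$ implies $\log\beta^*(\nu)=\Theta(1/\nu)$ as $\nu\to0$.
\end{theorem}

If every gap closes, the condition $\Lambda<1$ only asks that $|\det Z(x)|<1$ at one position. The positions where the gaps close may be arbitrarily unstable, because the robot spends a small fraction of its time there. For polynomial $C$ and semialgebraic $\X$, with all data rational, quantifier elimination decides both Assumption \ref{A} and the sign of $\Lambda-1$.

\subsection{Growth rate of the optimal cost}\label{s:cost}

The same quantities give the best growth rate of the cost, whether or not the error can be kept bounded.

\begin{theorem}\label{cost}
For a square sensor satisfying Assumption \ref{A},
\begin{equation*}
\lim_{\nu\to0}\liminf_{N\to\infty}\frac{J_N(\nu)}N=\lim_{\nu\to0}\limsup_{N\to\infty}\frac{J_N(\nu)}N=2\Gamma,\qquad
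\Gamma=\inf_\mu\max_{j\in\D}\int L_j\,d\mu ,
\end{equation*}
where $\mu$ ranges over the finitely supported probability measures on $\X$.
\end{theorem}

A sensor parked at $x$ has rate $2\max_{0\le j\le n}L_j(x)$. Slow motion thus helps in exactly two ways. It shares time between positions, and it removes the closing gaps from the maximum.

\subsection{Required positioning accuracy}\label{s:jitter}

Suppose that an admissible plan $(x_k)$ is fixed in advance, but measurement $k$ is taken at $x_k+\delta\chi_k$. The $\chi_k$ are uniform on the unit ball and independent of each other, of the noises and of the initial error. The filter knows the actual positions, and $\Sigma_k$ is its covariance given those positions.

\begin{theorem}\label{jitter}
Let the sensor be square with $C$ polynomial, let Assumption \ref{A} hold, and let $\Lambda<1<\Lambda_0$. There are $c_1,c_2>0$ such that, for small $\nu$:
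\begin{enumerate}
\item if $\delta\le e^{-c_1/\nu}$, some plan keeps $\Sigma_k$ bounded uniformly over all realizations of $(\chi_k)$;
\item if $e^{-c_2/\nu}\le\delta\le\nu$, every plan has $\liminf_{N\to\infty}N^{-1}\mathbb E\log\|\Sigma_N\|>0$.
\end{enumerate}
\end{theorem}

The need for exponential accuracy is therefore shared by all open-loop plans, and is not peculiar to our construction.

\section{Illustrative Examples}

Let the target be the delay line $y_{k+1}=(y_k^2,\,y_k^3,\,d_k)^\T+w_k$, and let $C(x)=[\,a_0(x)\ \ a_1(x)\ \ 1\,]$. Then
\begin{equation*}
Z(x)=\begin{bmatrix}0&1\\-a_0(x)&-a_1(x)\end{bmatrix},
\end{equation*}
and the zeros are the roots of $\lambda^2+a_1\lambda+a_0$.

\emph{Unstable positions can make tracking possible.} Take $C(x)=[\,x\ \ {-3}\ \ 1\,]$ and $\X=[1/2,\bar x]$. The zeros have sum $3$ and product $x$, so $\Lambda_0\ge3/2$. If $\bar x\le9/4$, no trajectory of any speed has bounded error. Indeed, $Z(x)$ maps $(1,r)^\T$ to $r\,(1,3-x/r)^\T$, and $r\ge3/2$ implies $3-x/r\ge3/2$.

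Now let $\bar x>9/4$. At the added positions the zeros are complex conjugates and both are unstable. There $\lambda_a'=1/(3-2\lambda_a)$, $h_0=1/x$ and $h_{-1}=3/x^2$, so Lemma \ref{test} gives Assumption \ref{A}. We have $\ell=2$ and $\Lambda=2^{-1/2}$, and the target can be tracked at every speed. On the smaller workspace $[\underline x,\bar x]$ with $1<\underline x<2$, Theorem \ref{cost} gives the limiting rate $2\log\underline x$, while the best parked sensor has rate $2\log2$.

On $[1/2,9/4]$ the gap closes only at a double zero on the boundary. There $\Lambda=2^{-1/2}$ and yet tracking is impossible, so Assumption \ref{A} cannot simply be omitted.

\emph{A minimum speed can be necessary.} Take $C(x)=[\,x(x+2)\ \ {-2x-2}\ \ 1\,]$ and $\X=[0,4]$. The zeros are $x+2$ and $x$. The gap is open and $\Lambda=2$, so all sufficiently slow trajectories diverge. However, $Z(0)Z(1+\sqrt5)Z(0)=0$. A robot fast enough to alternate between $0$ and $1+\sqrt5$ has bounded error.

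\section{Conclusion and Discussions}

For square sensors satisfying a rank condition, the frozen invariant zeros determine whether arbitrarily slow motion can track the target, except in the case $\Lambda=1$, which we leave open. They also determine the limiting growth rate of the optimal cost. Slow motion can succeed where every position has an unstable zero, but the peak error and the open-loop accuracy it requires are then exponential in the inverse speed. Our periodic plans use finitely many controls, chosen according to the model. We have not treated a control set prescribed in advance, or replanning in response to observed position errors.

\section*{Appendix A: Proofs for main results}

\subsection*{A.1\quad Proofs for results in Section \ref{s:rank}}

\begin{proof}[Proof of Lemma \ref{test}]
Let $Z'$ be the directional derivative and $Z_V=Z(p)|_V$. Write $\Pi_VZ(p)^{-1}Z'|_V=\phi\psi^\T$. In an eigenbasis, the diagonal entries of this map are $\lambda_a'/\lambda_a\ne0$. Hence the vectors $\phi_k=Z_V^{-k}\phi$ span $V$, the covectors $\psi_k^\T=\psi^\T Z_V^k$ span its dual, and $\psi_k^\T\phi_l=h_{k-l}$.

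Put $E_{kl}=\phi_k\psi_l^\T$. The Lie algebra $\mathfrak g$ contains every $E_{kk}$, and
\begin{align*}
[E_{kk},E_{ll}]&=h_{k-l}E_{kl}-h_{l-k}E_{lk},\\
[E_{kk},[E_{kk},E_{ll}]]&=h_0(h_{k-l}E_{kl}+h_{l-k}E_{lk})-2h_{k-l}h_{l-k}E_{kk},\\
[E_{kl},E_{lm}]&=h_0E_{km}-h_{m-k}E_{ll}.
\end{align*}
Consider the set of integers $s$ such that $E_{l+s,l}\in\mathfrak g$ for all $l$. By the first two identities it contains the support of $h$. By the third it is closed under addition. A Vandermonde determinant shows that $h$ cannot vanish at $\dim V$ consecutive integers, so its support has elements of both signs. Their greatest common divisor is one, so the set is $\mathbf Z$. Finally, the $E_{kl}$ span all linear maps of $V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{generic}]
The square models form an open semialgebraic set of coefficients. Fix $j$. By the Tarski--Seidenberg theorem, the models for which gap $j$ is open, or has a point $p$ as in Assumption \ref{A}, form a semialgebraic subset. It suffices to prove that this subset is dense, since its complement then has lower dimension. So let gap $j$ close at $p_0$. Controllability of $(A,G)$ implies that of $(A_{11},A_{12})$.

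We first find $\bar K$ arbitrarily close to $K(p_0)$ such that $A_{11}-A_{12}\bar K$ has simple nonzero eigenvalues with $|\lambda_j|=|\lambda_{j+1}|$. We use the following move. One real eigenvalue, or a self-conjugate set of two, can be shifted to any sufficiently close self-conjugate values by a small change of $K$, with the other eigenvalues fixed. To see this, place them in the last block of a real block upper triangular form, and apply feedback from the coordinates of that block only. The block is controllable. If it is cyclic, it is controllable from one input direction, and single-input pole placement applies. Otherwise it is a $2\times2$ scalar matrix whose input matrix has rank two, and it can be perturbed freely.

With such moves, slide repeated nonzero eigenvalues in pairs along their circles until they are distinct. Then move the eigenvalues at the origin, one at a time, to small decreasing positive values. If $\lambda_j=\lambda_{j+1}=0$, move these two together to a nonreal conjugate pair when their turn comes. This gives $\bar K$. Adding a small constant to $C_1$, we arrange that $K(p)=\bar K$ at an interior point $p$ near $p_0$.

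Now $Z(p)$ is cyclic, so $(Z(p),A_{12}f)$ is controllable for some vector $f$. If $\partial_1K(p)=f\psi^\T$, the derivatives $(\lambda_a')$ range over all conjugate-symmetric tuples as $\psi$ varies. For some $\psi$, therefore, all $\lambda_a'$, $h_0$ and $h_1$ are nonzero for both subspaces in Assumption \ref{A}. By Lemma \ref{test}, both Lie algebras then have full dimension. With $Z(p)$ fixed, this is witnessed by a nonzero polynomial in the first derivatives of $K$ at $p$. It thus holds for a dense set of derivatives. We reach that set by adding to $C_1$ a small affine function that vanishes at $p$.
\end{proof}

\subsection*{A.2\quad Proofs for results in Section \ref{s:peak}}

\begin{proof}[Proof of Lemma \ref{open}]
For $j=n$, use the multiplicativity of the determinant. Otherwise $B(x)=\wedge^jZ(x)/(\lambda_1(x)\cdots\lambda_j(x))$ has the simple eigenvalue $1$, with a continuous spectral projection $\Pi(x)$. By compactness there are $\gamma_0<\gamma<1$ with $\|B(x)^k(I-\Pi(x))\|\le c\gamma_0^k$ on $\mathcal Y$. Define the seminorms
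\begin{equation*}
a_x(\xi)=\|\Pi(x)\xi\|,\qquad b_x(\xi)=\sum_{k\ge0}\gamma^{-k}\|B(x)^k(I-\Pi(x))\xi\| .
\end{equation*}
They satisfy $a_x(B(x)\xi)=a_x(\xi)$, $b_x(B(x)\xi)\le\gamma b_x(\xi)$ and $\|\xi\|\le a_x(\xi)+b_x(\xi)\le c\|\xi\|$.

Choose $\theta>0$ with $1-\theta\ge\max\{e^{-\epsilon},\gamma(1+\theta)\}$. For small $\nu$, moving from $x$ to $x'$ with $\|x-x'\|\le\nu$ changes each seminorm by at most $\theta\|\xi\|/2$. If $b_x(\xi)\le a_x(\xi)$, then $\xi'=B(x')\xi$ satisfies
\begin{equation*}
a_{x'}(\xi')\ge(1-\theta)a_x(\xi)\ge\gamma(1+\theta)a_x(\xi)\ge b_{x'}(\xi').
\end{equation*}
Start from a unit vector in the range of $\Pi(x_1)$ and iterate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mix}]
Take $p$ from Assumption \ref{A}, and let $\mathcal B$ be the closed ball of radius $\nu/2$ about $p$. For small $\nu$, every sequence in $\mathcal B$ is a path. Travelling from $x_0$ to $p$ and back takes $O(1/\nu)$ steps, and we absorb these two products into $\xi$ and $\eta$. It then suffices to find a sequence in $\mathcal B$, of length $O(1/\nu)$, with
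\begin{equation}\label{goal}
\eta^\T B(x_T)\cdots B(x_1)\xi=0,\qquad\text{where } B(x)=e^{-L_j(p)}\wedge^jZ(x).
\end{equation}
This is trivial if $\xi$ or $\eta$ is zero, so assume that both are unit vectors. No constant below depends on them.

\emph{Step 1: the leading subspace.} Put $B_0=B(p)$ and $B_i=\partial_iB(p)$. Split $\R^n=V_+\oplus V\oplus V_-$ according to whether the zeros have modulus greater than, equal to or less than $|\lambda_j(p)|$. Then $m=j-\dim V_+$ satisfies $0<m<\dim V$. In the induced decomposition of $\wedge^j\R^n$, consider the summand
\begin{equation*}
\mathcal E=\wedge^{\dim V_+}V_+\otimes\wedge^mV\cong\wedge^mV
\end{equation*}
and the projection $\Pi$ onto it. The restriction $U=B_0|_{\mathcal E}$ is diagonalizable over $\mathbf C$ with eigenvalues of modulus one, so its positive and negative powers are bounded. On the other summands, $B_0$ has spectral radius less than one.

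A matrix $X$ acts on an exterior power by the derivation $\frac{d}{dt}\wedge^j(I+tX)|_{t=0}$. The matrix $B_0^{-k-1}B_iB_0^k$ is the derivation of $X_{k,i}$. Its compression to $\mathcal E$ is
\begin{equation*}
Y_{k,i}=U^{-k-1}\Pi B_iU^k .
\end{equation*}
Only the diagonal blocks of $X_{k,i}$ contribute to this compression. So $Y_{k,i}$ is a scalar plus the derivation of $\Pi_VX_{k,i}|_V$ on $\wedge^mV$. Scalars drop out of brackets, and $[\mathfrak{sl}(V),\mathfrak{sl}(V)]=\mathfrak{sl}(V)$. Since $V$ is steerable, the Lie algebra generated by $\mathcal S=\operatorname{span}\{Y_{k,i}\}$ contains the image of $\mathfrak{sl}(V)$.

The one-parameter subgroups of a set of generators of a Lie algebra generate the corresponding connected Lie group \cite{JS}. Hence each $\wedge^mg$, $g\in SL(V)$, is a finite product of matrices $e^Y$ with $Y\in\mathcal S$.

\emph{Step 2: alignment.} A subspace invariant under $B_0,\dots,B_{n_x}$ is invariant under the derivations of all $X_{k,i}$. Since $\R^n$ is steerable, it is invariant under $\mathfrak{sl}(\R^n)$, which acts irreducibly on $\wedge^j\R^n$. Put $D=\binom nj$. It follows that the vectors $\Phi\xi$ span $\wedge^j\R^n$, as $\Phi$ ranges over products of fewer than $D$ of the matrices $B_0,\dots,B_{n_x}$. By compactness of the unit sphere, one of these products has $\|\Pi\Phi\xi\|\ge c$.

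Let $e_i$ be the coordinate vectors. Substitute $B_i=\frac2\nu\big(B(p+\frac\nu2e_i)-B_0\big)+O(\nu)$ in $\Phi$ and expand. Some sequence in $\mathcal B$ of length less than $D$ then has a product $\Phi'$ with $\|\Pi\Phi'\xi\|\ge c'\nu^D$, while $\|\Phi'\xi\|=O(1)$. Follow it by $O(\log(1/\nu))$ steps at $p$. These steps shrink the component outside $\mathcal E$ geometrically, and preserve the size of the component in $\mathcal E$ up to a constant factor.

Apply the transposed argument to $\eta$ at the other end of the sequence. After absorbing both pieces and normalizing, we may assume
\begin{equation}\label{aligned}
\|\xi\|=\|\eta\|=1,\qquad\|(I-\Pi)\xi\|\le\nu,\qquad\|\eta^\T(I-\Pi)\|\le\nu .
\end{equation}

\emph{Step 3: averaging.} We claim that for each $g\in SL(V)$ there is $\tau_g$ with the following property. For small $\nu$ and each $T\ge\tau_g/\nu$, some sequence in $\mathcal B$ satisfies
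\begin{equation}\label{avg}
B(x_T)\cdots B(x_1)\xi=U^T(\wedge^mg)\Pi\xi+O(\nu).
\end{equation}
Here $U^T$ is the $T$-th power of $U$, and the constant may depend on $g$.

Write $x_{k+1}=p+\nu\alpha_k$ with $\|\alpha_k\|\le1/2$, and let $\xi_0=\xi$ and $\xi_{k+1}=B(x_{k+1})\xi_k$. In a suitable norm $\|B_0\|=1$, so $\xi_k=O(1)$ during $O(1/\nu)$ steps. The component $(I-\Pi)\xi_k$ obeys a stable recursion with forcing $O(\nu)$, so it remains $O(\nu)$. By Taylor's theorem, $\zeta_k=U^{-k}\Pi\xi_k$ satisfies
\begin{equation*}
\zeta_{k+1}=(I+\nu F_k)\zeta_k+O(\nu^2),\qquad F_k=\sum_i\alpha_{k,i}Y_{k,i}.
\end{equation*}

Fix an inner product on $\mathcal S$. For $M\in\mathcal S$, take $\alpha_{k,i}=\langle M,Y_{k,i}\rangle$. Then $\alpha_k$ and $F_k$ are trigonometric polynomials in $k$. Let $\mathcal A(M)\in\mathcal S$ be the mean of $F_k$. The number $\langle M,\mathcal A(M)\rangle$ is the mean of $\|\alpha_k\|^2$, which is positive for $M\ne0$. Thus the linear map $\mathcal A$ is invertible.

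Given $Y\in\mathcal S$, take $M=\mathcal A^{-1}(Y/\tau)$, with $\tau$ so large that $\|\alpha_k\|\le1/2$ for all $k$. The sums $S_k=\sum_{l=0}^{k-1}(F_l-Y/\tau)$ are bounded, because the summand is a trigonometric polynomial of mean zero. The vector $\bar\zeta_k=(I-\nu S_k)\zeta_k$ satisfies
\begin{equation*}
\bar\zeta_{k+1}=(I+\nu Y/\tau)\bar\zeta_k+O(\nu^2).
\end{equation*}
Hence any $\lfloor\tau/\nu\rfloor$ consecutive steps of this motion send $\zeta$ to $e^Y\zeta+O(\nu)$. Do this for each factor of $\wedge^mg$ from Step 1, and then rest at $p$ until time $T$. Resting leaves $\zeta_k$ unchanged and keeps $(I-\Pi)\xi_k=O(\nu)$. This proves (\ref{avg}).

\emph{Step 4: a change of sign.} Let $\zeta\in\mathcal E$ and a linear functional $\varphi$ on $\mathcal E$ be nonzero. By irreducibility, $g\mapsto\varphi((\wedge^mg)\zeta)$ is not identically zero on $SL(V)$. Its average over each coset $SO(V)g$ is zero, because $SO(V)$ fixes no nonzero vector of $\wedge^mV$ when $0<m<\dim V$. So it takes both signs. By compactness there are $c>0$ and a finite set $\mathcal G\subset SL(V)$ such that, for every $\zeta$ and $\varphi$, some $g_+,g_-\in\mathcal G$ satisfy
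\begin{equation*}
\pm\varphi((\wedge^mg_\pm)\zeta)\ge c\|\varphi\|\|\zeta\| .
\end{equation*}
Take $T=\lceil\max_{g\in\mathcal G}\tau_g/\nu\rceil$, $\zeta=\Pi\xi$ and $\varphi=\eta^\T U^T$. By (\ref{aligned}), the norms of $\zeta$ and $\varphi$ are bounded below. By (\ref{avg}), for small $\nu$ the left side of (\ref{goal}) takes both signs on the connected set $\mathcal B\times\dots\times\mathcal B$. It therefore vanishes somewhere on that set.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fold}]
Call $(a_0,\dots,a_n)\in\R^{n+1}$ \emph{attainable} if there are an integer $s\ge1$ and a constant $c$ such that, for small $\nu$ and every integer $t\ge1$, some loop of length $T$ satisfies
\begin{equation*}
|T-st|\le c/\nu,\qquad\log\omega_i(Z_\pi)\le st\,a_i+c/\nu\quad(0\le i\le n).
\end{equation*}
Any vector with $a_i>\int L_i\,d\mu$ for all $i$ is attainable with $s=1$. Indeed, visit each atom $p$ of $\mu$, rest there for $\lfloor t\mu(\{p\})\rfloor$ steps, and apply Gelfand's formula to $\wedge^iZ(p)$. The travel contributes $O(1/\nu)$.

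Let $a$ be attainable and let gap $j$ close. We show that replacing $a_j$ by $(a_{j-1}+a_{j+1})/2$ preserves attainability. This is the insertion step of \cite{BM}. Let $g=Z_\pi$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. There are unit vectors $\xi,\eta$ with
\begin{equation*}
\wedge^jg=\omega_j(g)\,\xi\eta^\T+\Delta,\qquad\|\Delta\|=\omega_{j-1}(g)\sigma_{j+1}\le\omega_j(g).
\end{equation*}
Let $\pi'$ be the loop that Lemma \ref{mix} gives for $\xi,\eta$, and put $g'=Z_{\pi'}$. In the expansion of $\wedge^j(gg'g)$, the term without $\Delta$ vanishes. Hence
\begin{equation*}
\omega_j(gg'g)\le3\,\omega_j(g')\,\omega_{j-1}(g)\,\omega_{j+1}(g).
\end{equation*}
For every $i$ we also have $\omega_i(gg'g)\le\omega_i(g')\omega_i(g)^2$ and $\log\omega_i(g')\le c/\nu$. So the loop $\pi\pi'\pi$ attains the new vector, with $2s$ in place of $s$.

Choose $\epsilon>0$ with $b(j)-2\epsilon>\int L_j\,d\mu$ on $\D$. Start with $a_j=b(j)-2\epsilon$ on $\D$ and with large values elsewhere. Average the entries outside $\D$ cyclically. This is the Gauss--Seidel iteration for the discrete Laplace equation with boundary values on $\D$. Its matrix is positive definite, so it converges to the unique solution, which is $b-2\epsilon$. After a finite number of steps, independent of $\nu$, we have an attainable vector with $a_j\le b(j)-\epsilon$ for all $j$. Now take $t=\lceil c'/\nu\rceil$, with $c'$ so large that $st\epsilon$ exceeds the $O(1/\nu)$ terms and $T\ge1/\nu$.
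\end{proof}

\subsection*{A.3\quad Proof of Theorem \ref{peak}}

\begin{proof}
By (\ref{equiv}) we may work with $P_k$. Let $\kappa\ge1$ bound $\|Z\|$ near $\X$.

For part 1, choose $\epsilon>0$ with $\Lambda\le e^{-2\epsilon}$, and let $p$ attain the minimum defining $\Lambda$. Since $L_j(p)/j$ is nonincreasing in $j\ge1$, we have $L_j(p)\le-2\epsilon j$ for all $j\in\D$. Apply Lemma \ref{fold} with the point mass at $p$ and $b(j)=\epsilon-2\epsilon j$. For small $\nu$ it gives a loop of length $T=\Theta(1/\nu)$ with
\begin{equation}\label{contract}
\|Z_\pi\|\le e^{-\epsilon T}\le1/4 .
\end{equation}
Repeat this loop. By (\ref{lyap}), $\|P_{(m+1)T+1}\|\le\|P_{mT+1}\|/16+cT\kappa^{2T}$. Within a period the norm grows by a factor of at most $e^{O(T)}$. So $\sup_k\|P_k\|\le e^{O(1/\nu)}$. The same trajectory is admissible at all higher speeds.

For the lower bounds, let $\underline q>0$ be the least eigenvalue of $Q_{11}$, and let $g=Z(x_{N-1})\cdots Z(x_k)$ with $1\le k\le N$. By (\ref{lyap}), $P_N\succeq\underline q\,gg^\T$, and also $P_N\succeq\underline qI$. Comparing ordered eigenvalues gives
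\begin{equation}\label{lower}
\|P_N\|\ge\underline q\,\omega_j(g)^{2/j}\quad(1\le j\le n),\qquad
\det P_N\ge\underline q^{\,n}\omega_j(g)^2\quad(0\le j\le n).
\end{equation}
Part 2 follows from Lemma \ref{open} with $\mathcal Y=\X$, $j=\ell$ and $\epsilon=\ell\log(\Lambda/\Lambda')$.

For part 3, let $p\in\X$ and let $j$ be the number of zeros of maximal modulus at $p$. On a compact neighbourhood of $p$ in $\X$, Lemma \ref{open} applies to this $j$, and $L_j$ has a positive lower bound. Cover $\X$ by the relative interiors of finitely many such neighbourhoods, and let $r$ be a Lebesgue number of the cover. A path of length at most $r/\nu$ lies in one of them. Hence, for small $\nu$,
\begin{equation}\label{window}
\|Z_\pi\|\ge e^{c/\nu}\quad\text{for every path of length }\lfloor r/\nu\rfloor .
\end{equation}
Part 3 now follows from (\ref{lower}).
\end{proof}

\subsection*{A.4\quad Proof of Theorem \ref{cost}}

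\begin{proof}
Fix $\epsilon>0$. By Lemma \ref{open}, (\ref{equiv}) and (\ref{lower}), for small $\nu$ every admissible trajectory satisfies
\begin{equation*}
\log\det\Sigma_N\ge2\max_{j\in\D}\sum_{k=1}^{N-1}\big(L_j(x_k)-\epsilon\big)-c\ge2(N-1)(\Gamma-\epsilon)-c .
\end{equation*}
The second inequality uses the empirical measure of $x_1,\dots,x_{N-1}$.

Conversely, choose $\mu$ with $\int L_j\,d\mu<\Gamma+\epsilon$ for all $j\in\D$. Apply Lemma \ref{fold} with the constant function $b=\Gamma+\epsilon$. Fix a small $\nu$, repeat the resulting loop, and put $g=Z_\pi$. Constants may now depend on $\nu$. By (\ref{lyap}),
\begin{equation*}
P_{mT+1}\preceq c\sum_{i=0}^mg^i(g^i)^\T .
\end{equation*}
Let $j$ be the number of eigenvalues of $g$ outside the closed unit disc. Write $g=S\operatorname{diag}(g_u,g_s)S^{-1}$, where $g_u$ carries those eigenvalues. Up to constants, it suffices to bound the determinant of the sum for each block. For $g_s$ the sum grows polynomially in $m$. For $g_u$ it is at most $c\,g_u^m(g_u^m)^\T$. Also $|\det g_u|\le\omega_j(g)\le e^{T(\Gamma+\epsilon)}$. Therefore
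\begin{equation*}
\log\det P_{mT+1}\le2mT(\Gamma+\epsilon)+O(\log m).
\end{equation*}
Since $P_k\succeq\underline qI$, one step of (\ref{lyap}) multiplies each ordered eigenvalue by at most a constant. Hence $\limsup_NJ_N(\nu)/N\le2(\Gamma+\epsilon)$. As $\epsilon$ was arbitrary, the theorem follows.
\end{proof}

\subsection*{A.5\quad Proof of Theorem \ref{jitter}}

\begin{proof}
For part 1, repeat the loop in (\ref{contract}). The position errors change the product over each period by at most $cT\kappa^T\delta$. This is at most $1/4$ if $c_1$ is large. Each period then has a product of norm at most $1/2$, and $P_k$ is bounded as before.

For part 2, note that $\Lambda<\Lambda_0$ forces gap $1$ to close. So $\R^n$ is steerable at some interior point $p$. We first show that, for some fixed $D$, the products $Z(x_D)\cdots Z(x_1)$ with $x_i\in\X$ span all $n\times n$ matrices. Differentiate at $(p,\dots,p)$, at most once in each $x_i$. This shows that their span contains every matrix
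\begin{equation*}
Z(p)^DX_{k_s,i_s}\cdots X_{k_1,i_1},\qquad0\le k_1<\dots<k_s<D .
\end{equation*}
Any $n^2$ consecutive values of $k$ give the same span of the $X_{k,i}$. So the span contains $Z(p)^D$ times every product of at most $\lfloor D/n^2\rfloor$ of the $X_{k,i}$, including the empty product. The associative algebra they generate contains $I$ and $\mathfrak{sl}(\R^n)$. A large $D$ therefore suffices.

Consequently, for unit vectors $\xi,\eta\in\R^n$,
\begin{equation*}
f(x_1,\dots,x_D)=\eta^\T Z(x_D)\cdots Z(x_1)\xi\,\prod_{i=1}^D\det C_2(x_i)
\end{equation*}
is a nonzero polynomial, of degree at most some fixed $q\ge1$. By compactness, its Taylor expansion at any point of $\X^D$ has a coefficient of modulus at least $c$, uniformly in $\xi$ and $\eta$. Put $x_i'=x_i+\delta\chi_i$. Equivalence of norms on polynomials of degree at most $q$ gives $\mathbb E|f(x')|\ge c\delta^q$.

The Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $f$ of degree at most $q$, evaluated at a uniform point of a convex body, satisfies $\Pr(|f|\le t\,\mathbb E|f|)\le c\,q\,t^{1/q}$ for all $t>0$, with $c$ absolute. Integrating it gives $\mathbb E\log|f|\ge\log\mathbb E|f|-O(1)$. Since $\det C_2$ is bounded,
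\begin{equation}\label{anti}
\mathbb E\log|\eta^\T Z(x_D')\cdots Z(x_1')\xi|\ge q\log\delta-O(1).
\end{equation}

The actual positions move at speed at most $3\nu$. For small $\nu$ they lie in a fixed compact convex neighbourhood of $\X$ on which $|\lambda_1|>1$. Apply (\ref{window}) on that set. It gives $H=\Theta(1/\nu)$ and $c_3>0$ such that any $H$ consecutive actual positions have a product of norm at least $e^{c_3/\nu}$.

Divide time into $\lfloor(N-1)/(D+H)\rfloor$ blocks of $D+H$ steps, the last ending at $N-1$, and propagate a unit vector through them. In a given block, let $\Phi$ and $\Psi$ be the products over the first $D$ and the last $H$ steps. Let $\xi$ be the normalized incoming vector, and let $\eta$ be a leading right singular vector of $\Psi$. Then $\|\Psi\Phi\xi\|\ge\|\Psi\|\,|\eta^\T\Phi\xi|$, and $(\xi,\eta)$ is independent of $\Phi$. By (\ref{anti}), the vector remains nonzero almost surely, and its expected logarithmic growth over the block is at least
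\begin{equation*}
c_3/\nu+q\log\delta-O(1).
\end{equation*}
With $c_2=c_3/(2q)$, this is at least $c_3/(3\nu)$ for small $\nu$. Summing over the blocks and applying (\ref{lower}) completes the proof.
\end{proof}

\end{document}
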